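# How Much History Does the Three-Player Game Need? Truncation in Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (DRO) with a non-convex loss can be solved by a three-player game in which the model is drawn from exponential weights over all past attacks. Sampling slows down as the history grows, so it has been proposed to keep only the last $H$ attacks. We determine, up to absolute constants, the worst-case long-run error of this algorithm. With learning rate $\eta$, truncation adds an error of order $\eta H/\log H$. Every accuracy is therefore attainable, but only with a window that is exponential in the number of rounds the untruncated model player needs. The lower bound holds from the standard initialization, with a unique best response in every round. Discarding a random stored attack instead of the oldest one removes the exponential cost. We also show that the Frank–Wolfe method with a sliding window has worst-case error $\Theta(1/\log H)$.

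## 1 Introduction

Wasserstein DRO looks for a model whose risk is small under every distribution close to the data in transport distance. It is commonly solved by alternating attacks and model updates (Sinha et al., 2018). For non-convex losses, Anonymous (n.d.), which we call TPG, uses a game in the style of Freund & Schapire (1996). A $Q$-player best responds with a perturbed distribution, a $\lambda$-player prices transport, and a $\pi$-player runs exponential weights over the models.

Each Metropolis–Hastings step of the $\pi$-player evaluates a model on every past attack. Remark 2 of TPG therefore suggests truncating the history to a fixed number of rounds, without analysis. We ask how long this window must be for the algorithm to remain accurate as training continues.

Existing results do not decide this. Zapechelnyuk (2008) shows that better-reply rules with bounded recall can have large regret. Schneider & Vodrahalli (2024), the closest work to ours, prove that mean-based algorithms such as exponential weights, run on a sliding window, have constant regret per round on a suitably designed loss sequence. They also give restart schemes that avoid this. However, the $Q$-player cannot design its sequence, because it must best respond in a fixed game. Moreover, large regret does not by itself make the returned model bad. Our contributions are the following.

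- **Upper bound.** Against a best-responding opponent, truncation costs at most $O(\eta H/\log H)$. After tuning, the error tends to zero as $H$ grows, which the lower bound above excludes for the regret against arbitrary sequences.
- **Matching lower bound.** From an empty history, the game can drift into a cycle on which both the iterates and their average have error of this order. No choice of the $\lambda$-player's parameters prevents it.
- **Window length.** For $K$-Lipschitz losses in $d$ parameters, with $K\ge(d/\mu)^3$, the shortest window that guarantees accuracy $\mu$ is $\exp(\Theta(d\log(K/\mu)/\mu^2))$. With random eviction, $O(d\log(K/\mu)/\mu^2)$ stored attacks suffice.
- **Frank–Wolfe.** The same tools give the tight rate $1/\log H$ when the iterate is the average of the last $H$ oracle outputs.

A sliding window updates its $H$ slots in cyclic order. Logarithmic factors are familiar from cyclic methods for linear systems (Oswald, 1994), and Sun & Ye (2021) prove a polynomial gap between cyclic and random coordinate descent. Here the gap is exponential. Periodic orbits have also been constructed for optimistic Hedge with full memory in general-sum games (Dagan et al., 2026). Our game is zero-sum, and its cycle is caused by truncation.

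Section 2 fixes the setting. Section 3 analyzes the truncated game, Section 4 treats Frank–Wolfe, and Section 5 concludes. The proofs are in the appendix.

## 2 Problem Setup

Let $\mathcal Z$ be a compact metric space, $W$ the 1-Wasserstein distance, and $P_n$ the empirical distribution. Fix a radius $\epsilon>0$ and put $\rho=\operatorname{diam}(\mathcal Z)+\epsilon$. The model set $\Omega$ is the Euclidean unit ball of $\mathbb R^d$, and $\pi_1$ is the uniform distribution on it. The loss $l:\Omega\times\mathcal Z\to[0,1]$ is continuous, and $K$-Lipschitz in $\omega$.

For a distribution $\pi$ on $\Omega$, write $\langle\pi,g\rangle=\int g\,d\pi$. Let $R_Q(\omega)=\mathbb E_{z\sim Q}\,l(\omega,z)$ and $R_Q(\pi)=\langle\pi,R_Q\rangle$. The robust risk and the error of $\pi$ are
$$
\mathcal R(\pi)=\sup_{Q:\,W(Q,P_n)\le\epsilon}R_Q(\pi),\qquad
\mathcal E(\pi)=\mathcal R(\pi)-\inf_{\pi'}\mathcal R(\pi').
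$$
We study Algorithm 2 of TPG with its history truncated.

> **Algorithm 1** Truncated three-player game
>
> **Input:** window $H$, learning rates $\eta\in(0,1]$ and $\alpha>0$, bound $B>0$, tolerance $\mu_1\ge0$. Set $\theta_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\lambda_t=Be^{\theta_t}/(1+e^{\theta_t})$.
> 2. Set $L_t=\sum_{s=\max(1,t-H)}^{t-1}\ell_s$ and $\pi_t(d\omega)\propto e^{-\eta L_t(\omega)}\pi_1(d\omega)$.
> 3. Let $Q_t$ maximize $R_Q(\pi_t)-\lambda_tW(Q,P_n)$ up to $\mu_1$. Put $\ell_t=R_{Q_t}(\cdot)$ and $W_t=W(Q_t,P_n)$.
> 4. Set $\theta_{t+1}=\theta_t+\alpha(W_t-\epsilon)$.
>
> **Return** $\bar\pi_T=\frac1T\sum_{t\le T}\pi_t$.

The *long-run error* is $\limsup_{T\to\infty}\mathcal E(\bar\pi_T)$. TPG returns the empirical distribution of draws $\omega_t\sim\pi_t$. This has the same long-run error almost surely, by the strong law for bounded martingale differences and the total boundedness of $\{l(\cdot,z):z\in\mathcal Z\}$ in the supremum norm.

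Throughout, $c$ and $C$ are positive absolute constants, and
$$
\beta=\eta H,\qquad b(\beta)=\frac d\beta\log\Big(e+\frac{K\beta}{d}\Big).
$$
In angles and frequencies, $\pi$ is the usual number.

## 3 The Truncated Game

### 3.1 Reduction to the $\pi$-player

We begin with two standard facts. The first reduces the error to the regret of the $\pi$-player.

**Lemma 1.** *Let $B\ge1/\epsilon$, and let the $Q$-player and $\lambda$-player follow Algorithm 1. However the $\pi_t$ are chosen, every $\pi$ satisfies*
$$
\mathcal R(\bar\pi_T)-\mathcal R(\pi)\le\frac1T\sum_{t\le T}\langle\pi_t-\pi,\ell_t\rangle+\mu_1+\alpha B\rho^2+\frac{B\log2}{\alpha T}.
$$

A window keeps the inverse temperature at $\beta$ forever. The second fact quantifies the resulting bias.

**Lemma 2.** *(a) If $L$ is a sum of at most $H$ functions $R_Q$ and $\pi\propto e^{-\eta L}\pi_1$, then $\langle\pi,L\rangle\le\min_\Omega L+3Hb(\beta)$.*

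*(b) If $K\ge1$, then on any $\mathcal Z$ there is a loss for which Algorithm 1 has long-run error at least $\min\{1,b(\beta)\}/16$.*

So $\beta$ has to be large. We next determine what a large $\beta$ costs.

### 3.2 Upper bound

The regret is small if $\pi_t$ moves little during a window. The update rule alone allows a movement of order $\beta$. Best responses force an inequality between the movement at different time scales, and the next lemma gains a factor $\log H$ from it. For periodic sequences, $\operatorname{av}$ denotes the average over a period, and $\Delta_ux_t=x_{t+u}-x_t$.

**Lemma 3.** *Let $H\ge2$ and $\kappa>0$. Let $x_t,y_t$ be $T$-periodic sequences in a real Hilbert space with $\|y_t\|\le1$. Put*
$$
V(u)=\big(\operatorname{av}\|\Delta_ux_t\|^2\big)^{1/2},\qquad S(u)=\operatorname{av}\langle\Delta_ux_t,\Delta_uy_t\rangle .
$$
*Suppose that for $1\le u\le H$,*
$$
S(u)+\kappa\ge0\qquad\text{and}\qquad V(u)^2\le\kappa\sum_{s=1}^u\big(S(s)+\kappa\big).
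$$
*Then $V(u)\le C\kappa H/\log H$ for $1\le u\le H$.*

We apply this to the square roots of the densities of $\pi_t$.

**Theorem 1.** *Let $H\ge2$, $B\ge1/\epsilon$ and $\mu_1+\alpha B\rho^2H\le\eta$. On every instance,*
$$
\limsup_{T\to\infty}\mathcal E(\bar\pi_T)\le\frac{C\beta}{\log H}+3b(\beta).
$$

### 3.3 Lower bound

Consider a wave of attacks whose period is slightly longer than the window. Its sum over the window is the negative of the part that is missing. The $\pi$-player therefore favors the models that the coming attacks will hurt.

A single such wave is usually not a sequence of best responses, because the attacker would prefer to skip ahead. We prevent skipping by adding faster waves at geometrically spaced frequencies, as in a Weierstrass series.

Let $H\ge3$, fix an integer $r\ge2$, and define the integer $J\ge1$ by
$$
r^{J-1}\le(H+1)/4<r^J. \tag{1}
$$
Let $\delta=\pi/q$ for an integer $q\ge1200\pi Jr$. Put $m_0=w_0=1$, and put $m_j=1+r^{j-1}$ and $w_j=1/J$ for $1\le j\le J$. Define
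$$
\xi_j=\frac{2\pi m_j-2\delta}{H+1}\in(0,\pi),\qquad D_j=\frac{\sin(\delta+\xi_j/2)}{\sin(\xi_j/2)}.
$$
All the waves $e^{i\xi_jt}$ have period $q(H+1)$. Summing a geometric series gives the identity below. The bounds follow from $\sin(\delta+\xi_j/2)\ge\delta/2$ and $D_j=\cos\delta+\sin\delta\cot(\xi_j/2)$.
$$
\sum_{u=1}^He^{i\xi_j(t-u)}=-D_je^{i(\xi_jt+\delta)},\qquad \frac{\delta}{\xi_j}\le D_j\le1+\frac{2\delta}{\xi_j}. \tag{2}
$$

The next lemma says that no shift in time helps the attacker.

**Lemma 4.** *If $w_jD_j\le\gamma_j\le2w_jD_j$ for $0\le j\le J$, then for every integer $u$,*
$$
\sum_{j=0}^J\gamma_j\cos(\xi_ju-\delta)\le\sum_{j=0}^J\gamma_j\cos\delta .
$$

This produces a cycle. To make the algorithm enter it from an empty history, we add a small "clock" to the loss that fixes the order of the attacks. We also charge the attacker a convex price for the amplitude of the waves, chosen so that it raises the amplitude slowly.

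**Theorem 2.** *Let $d\ge2$ and $H\ge3$, and let $r,J$ satisfy (1). For all $\epsilon,\alpha,B>0$ and $\eta\in(0,1]$, there is an instance with finite $\mathcal Z$ and $K\le CJ\sqrt d$ on which Algorithm 1 with exact best responses behaves as follows. The best response is unique in every round, the play is eventually periodic, and*
$$
\min\Big\{\liminf_{t\to\infty}\mathcal E(\pi_t),\ \liminf_{T\to\infty}\mathcal E(\bar\pi_T)\Big\}\ge c\min\Big\{1,\frac{\beta}{Jr}\Big\}.
$$

The data distribution in this instance is a point mass. The bound therefore also holds for the population excess risk, at every sample size.

**Remark 1.** The choice $r=\lceil\sqrt H\rceil$ gives $J\le2$ and error at least $c\min\{1,\eta\sqrt H\}$. So at any fixed learning rate, including the one prescribed in TPG, every window $H\ge\max\{3,\eta^{-2}\}$ has constant worst-case error. This happens already for $d=2$ and an absolute Lipschitz constant.

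**Remark 2.** A run that stops before round $H$ is never truncated and is unaffected. In our instance the cycle is reached after a number of attacks polynomial in $H$, $r$ and $1/\eta$.

### 3.4 The required window

With $r=2$, the two bounds match.

**Theorem 3.** *Let $d\ge2$.*

*(a) Let $H\ge3$ and $K\ge C\sqrt d\log H$. Over all instances and all runs that satisfy the hypotheses of Theorem 1, the worst long-run error is within absolute constant factors of*
$$
\min\Big\{1,\ \frac{\eta H}{\log H}+\frac{d}{\eta H}\log\Big(e+\frac{K\eta H}{d}\Big)\Big\}.
$$

*(b) Let $0<\mu\le c$ and $K\ge(d/\mu)^3$. Let $H_\mu$ be the shortest window for which some choice of the other parameters guarantees long-run error at most $\mu$ on every instance. The parameters may depend on $d,K,\mu,\epsilon$ and $\rho$. Then*
$$
c\,\frac{d\log(K/\mu)}{\mu^2}\le\log H_\mu\le C\,\frac{d\log(K/\mu)}{\mu^2}.
$$

The quantity $d\log(K/\mu)/\mu^2$ is the $\pi$-player's term in the iteration bound of Theorem 2 of TPG. A safe window is exponential in it.

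This cost comes from the order of eviction. Keep $H$ slots, initially holding the zero function, and let $L_t$ be their sum. After round $t$, write $\ell_t$ into a uniformly random slot.

**Proposition 1.** *With random eviction and $B\ge1/\epsilon$,*
$$
\mathbb E\,\mathcal E(\bar\pi_T)\le\frac\eta2+3b(\beta)+\frac HT+\mu_1+\alpha B\rho^2+\frac{B\log2}{\alpha T}.
$$

The term $\beta/\log H$ has become $\beta/(2H)$, so $H=O(d\log(K/\mu)/\mu^2)$ slots suffice. The proof adapts the analysis of block-coordinate Frank–Wolfe (Lacoste-Julien et al., 2013). The restart schemes of Schneider & Vodrahalli (2024) obtain a comparable rate by other means.

## 4 Frank–Wolfe with a Sliding Window

Frank–Wolfe is also a game against a best responder (Wang et al., 2021). Let $f$ be a convex function on a Hilbert space with $L$-Lipschitz gradient, and let $\mathcal K$ be a compact convex set of diameter $D$. Starting from any $H$ points of $\mathcal K$, iterate
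$$
x_t=\frac1H\sum_{s=1}^Hv_{t-s},\qquad v_t\in\arg\min_{v\in\mathcal K}\langle\nabla f(x_t),v\rangle .
$$
This is the cyclic block conditional gradient method with unit steps. Beck et al. (2015) analyze that method with diminishing or adaptive steps.

**Theorem 4.** *For $H\ge3$, every run satisfies*
$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Big(f(x_t)-\min_{\mathcal K}f\Big)\le\frac{CLD^2}{\log H}.
$$
*For $f=\frac12\|\cdot\|^2$, there are a polytope, an initial window and a choice among tied minimizers such that $f(x_t)-\min_{\mathcal K}f\ge cLD^2/\log H$ for all $t$.*

## 5 Conclusion

Truncating the history of the three-player game can give any accuracy, but the window must be exponentially long. Random eviction has the same cost per round for a given memory and needs only polynomial memory.

Two questions remain. First, Theorem 1 assumes a slow $\lambda$-player and accurate best responses. Our lower bound covers the remaining parameter choices, but we do not know the exact error there. Second, Theorem 3(a) requires $K\ge C\sqrt d\log H$. For smaller $K$, Theorems 1 and 2 leave a gap.

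## References

Anonymous. Wasserstein distributionally robust optimization: A three-player game framework. Manuscript under double-blind review, n.d.

A. Beck, E. Pauwels, and S. Sabach. The cyclic block conditional gradient method for convex optimization problems. *SIAM Journal on Optimization*, 25(4), 2015.

Y. Dagan, N. Eisen, L. Erez, and T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.

Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *COLT*, 1996.

S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *ICML*, 2013.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52, 1994.

J. Schneider and K. Vodrahalli. Online learning with bounded recall. In *ICML*, 2024.

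A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. In *ICLR*, 2018.

R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185, 2021.

J.-K. Wang, J. Abernethy, and K. Y. Levy. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.

A. Zapechelnyuk. Better-reply dynamics with bounded recall. *Mathematics of Operations Research*, 33(4):869–879, 2008.

## A Proofs in Section 3.1

### A.1 Proof of Lemma 1

The function $\Psi(\theta)=\log(1+e^\theta)$ satisfies $\Psi'(\theta_t)=\lambda_t/B$ and $\Psi''\le1/4$. Also $\Psi(\theta)\ge\lambda\theta/B$ for every $\lambda\in[0,B]$. Summing Taylor expansions of $\Psi$ gives, for such $\lambda$,
$$
\frac1T\sum_t(\lambda-\lambda_t)(W_t-\epsilon)\le\alpha B\rho^2+\frac{B\log2}{\alpha T}=:a_T .
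$$
If $W(Q,P_n)\le\epsilon$, the choice of $Q_t$ gives $R_Q(\pi_t)\le\langle\pi_t,\ell_t\rangle-\lambda_t(W_t-\epsilon)+\mu_1$. Let $\bar Q$ and $\bar W$ be the averages of $Q_t$ and $W_t$. Then
$$
\mathcal R(\bar\pi_T)\le\frac1T\sum_t\langle\pi_t-\pi,\ell_t\rangle+\big[R_{\bar Q}(\pi)-\lambda(\bar W-\epsilon)\big]+\mu_1+a_T .
$$
It remains to choose $\lambda$ so that the bracket is at most $\mathcal R(\pi)$. By convexity, $W(\bar Q,P_n)\le\bar W$. If $\bar W\le\epsilon$, take $\lambda=0$. Otherwise $(\epsilon/\bar W)\bar Q+(1-\epsilon/\bar W)P_n$ is feasible. Hence $R_{\bar Q}(\pi)\le\mathcal R(\pi)+1-\epsilon/\bar W$, and $\lambda=1/\epsilon$ works. □

### A.2 Proof of Lemma 2

(a) The Gibbs distribution minimizes $\langle\cdot,L\rangle+\mathrm{KL}(\cdot\|\pi_1)/\eta$. Let $\omega^*$ minimize $L$ and let $x=\min\{1,d/(K\beta)\}$. Comparison with the uniform distribution on $(1-x)\omega^*+x\Omega$ gives
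$$
\frac{\langle\pi,L\rangle-\min L}{H}\le2Kx+\frac d\beta\log\frac1x\le3b(\beta).
$$

(b) Put $a=\min\{1,b(\beta)\}/4$ and $y=K\beta/d$. Then $e^{\beta a/d}\le(e+y)^{1/4}$. We claim that $ae^{\beta a/d}\le K$. If $y\le1$, this follows from $a\le1/4$. If $y\ge1$, then
$$
ae^{\beta a/d}\le\frac K{4y}\log(e+y)\,(e+y)^{1/4}\le\frac{K(e+y)}{4y}\le K.
$$
Take $l(\omega,z)=\min\{a,K\|\omega\|\}$, whose optimal risk is $0$. For $t>H$ we have $\pi_t(l\le a/2)\le(a/2K)^de^{\beta a}\le1/2$. So the risk of $\pi_t$ is at least $a/4$, and the same holds for the average in the limit. □

## B Proofs in Section 3.2

### B.1 Proof of Lemma 3

The function $V$ is subadditive. Since $V(1)^2\le\kappa(2V(1)+\kappa)$, we have $V(1)\le3\kappa$. This settles $H<8$.

For $H\ge8$, put $k=\lfloor\frac13\log_2H\rfloor$. For $k\le i\le3k$ define
$$
v_i^2=\kappa4^{-i}\sum_{s=1}^{2^i}\big(S(s)+\kappa\big),\qquad \Sigma_i=\sum_{j=i}^{3k}v_j^2 .
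$$
The hypotheses give $V(s)\le2^iv_i$ for all $s\le2^i$. By subadditivity, $V(u)\le2Hv_i$ for all $u\le H$. It therefore suffices to prove that $v:=\min_iv_i\le C\kappa/k$. We may assume $v\ge\kappa/k$.

**Step 1: $\Sigma_i\le C\kappa v_i$.** Expand $x_t=\sum_\xi\hat x(\xi)e^{\mathrm i\xi t}$ over $\xi\in\frac{2\pi}T\mathbb Z\cap(-\pi,\pi]$, and expand $y_t$ likewise. With $g_s(\xi)=|1-e^{\mathrm is\xi}|^2$, Parseval's identity gives
$$
V(s)^2=\sum_\xi g_s\|\hat x\|^2,\qquad S(s)=\sum_\xi g_s\operatorname{Re}\langle\hat x,\hat y\rangle,\qquad\sum_\xi\|\hat y\|^2\le1 .
$$
We need two estimates on $g_s$. First,
$$
\sum_{j\ge i}4^{-j}\sum_{s=1}^{2^j}g_s(\xi)\le\sum_{j\ge i}\min\{4\cdot2^{-j},2^j\xi^2\}\le8\min\{2^{-i},|\xi|\}.
$$
Second,
$$
\frac1u\sum_{s=1}^ug_s(\xi)\ge c\min\{1,u|\xi|\}^2 .
$$
For $u|\xi|\le\pi$, the second estimate follows from $g_s(\xi)\ge(2s\xi/\pi)^2$. Otherwise it follows from $\sum_{s=1}^u\cos s\xi\le\pi/(2|\xi|)\le u/2$.

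By the first estimate and Cauchy–Schwarz,
$$
\Sigma_i\le8\kappa\Big(\sum_\xi\min\{2^{-i},|\xi|\}^2\|\hat x\|^2\Big)^{1/2}+2^{1-i}\kappa^2 .
$$
By the second estimate, the sum under the root is at most $C8^{-i}\sum_{s\le2^i}V(s)^2\le Cv_i^2$. Also $2^{1-i}\kappa\le\kappa/k\le v_i$. Hence $\Sigma_i\le C_1\kappa v_i$ for an absolute constant $C_1$.

**Step 2: summing over scales.** For $k\le i<2k$,
$$
\frac1{\Sigma_{i+1}}-\frac1{\Sigma_i}=\frac{v_i^2}{\Sigma_i\Sigma_{i+1}}\ge\frac1{(C_1\kappa)^2}.
$$
Therefore $kv^2\le\Sigma_{2k}\le(C_1\kappa)^2/k$, which gives $v\le C_1\kappa/k$. □

### B.2 Proof of Theorem 1

Extend the first $T$ terms of all sequences periodically. The update rules then fail only at $O(H)$ indices per period. All quantities averaged below are bounded independently of $T$, so these indices contribute $o(1)$ as $T\to\infty$. For integer $u$, put
$$
\phi(u)=\operatorname{av}\langle\pi_t,\ell_t-\ell_{t-u}\rangle .
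$$

**Best responses.** Compare $Q_t$ with $Q_{t-u}$, which may be an earlier or a later attack. This gives
$$
\phi(u)\ge\operatorname{av}\big[\lambda_t(W_t-W_{t-u})\big]-\mu_1=\operatorname{av}\big[(\lambda_t-\lambda_{t+u})W_t\big]-\mu_1 .
$$
One update changes $\lambda_t$ by at most $\alpha B\rho/4$. By the assumption on $\mu_1$ and $\alpha$,
$$
\phi(u)\ge-\eta-o(1)\qquad\text{for }|u|\le2H. \tag{3}
$$

**The window.** Let $1\le u\le H$. Away from the exceptional indices, $L_{t-u}-L_t=\sum_{s=1}^u(\ell_{t-H-s}-\ell_{t-s})$. The normalizing constants of the $\pi_t$ cancel on averaging, so
$$
\operatorname{av}\mathrm{KL}(\pi_t\|\pi_{t-u})=\eta\operatorname{av}\langle\pi_t,L_{t-u}-L_t\rangle=\eta\sum_{s=1}^u\big(\phi(s)-\phi(H+s)\big)+o(1).
$$
Applying (3) at $H+s$ and at $-s$, we obtain
$$
\operatorname{av}\mathrm{KL}(\pi_t\|\pi_{t-u})\le\eta\sum_{s=1}^u\big(\phi(s)+\phi(-s)+2\eta\big)+o(1). \tag{4}
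$$

**Passing to a Hilbert space.** In $L^2(\pi_1)$, put $x_t=\sqrt{d\pi_t/d\pi_1}$ and $y_t=x_t\ell_t$, so that $\|y_t\|\le1$. For numbers $a,a'\ge0$,
$$
(x^2-x'^2)(a-a')=2(x-x')(xa-x'a')-(x-x')^2(a+a')\le2(x-x')(xa-x'a').
$$
Consequently
$$
\phi(s)+\phi(-s)=\operatorname{av}\langle\Delta_s\pi_t,\Delta_s\ell_t\rangle\le2S(s).
$$
The Hellinger inequality gives $\|x_t-x_{t-u}\|^2\le\mathrm{KL}(\pi_t\|\pi_{t-u})$. So for large $T$, (3) and (4) give the hypotheses of Lemma 3 with $\kappa=2\eta$. Hence $V(u)\le C\beta/\log H$ for $u\le H$.

**The regret.** The total variation distance between $\pi_t$ and $\pi_{t+u}$ is at most $\|\Delta_ux_t\|$. Thus
$$
\phi(u)=\operatorname{av}\langle\pi_t-\pi_{t+u},\ell_t\rangle\le V(u).
$$
By Lemma 2(a), every $\pi$ satisfies
$$
\operatorname{av}\langle\pi_t,\ell_t\rangle=\frac1H\operatorname{av}\langle\pi_t,L_t\rangle+\frac1H\sum_{u=1}^H\phi(u)+o(1)
\le\operatorname{av}\langle\pi,\ell_t\rangle+3b(\beta)+\frac{C\beta}{\log H}+o(1).
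$$
Lemma 1 finishes the proof, because $\mu_1+\alpha B\rho^2\le\eta\le\beta/\log H$. □

## C Proofs in Section 3.3

### C.1 Proof of Lemma 4

Put $\varphi(x)=\cos\delta-\cos(x-\delta)$, and let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$. We must show that $\sum_j\gamma_j\varphi(\xi_ju)\ge0$.

The function $\varphi$ is negative exactly on $(0,2\delta)+2\pi\mathbb Z$. Its negative part $\varphi^-$ is $\delta$-Lipschitz and at most $\delta^2/2$. It vanishes on $2\delta\mathbb Z$, since $2\pi=2\delta q$. If $\|x\|\ge4\delta$, then
$$
\varphi(x)\ge\frac2{\pi^2}\|x-\delta\|^2-\frac{\delta^2}2\ge\frac{\|x\|^2}{20}. \tag{5}
$$

**The negative terms.** Write $u=k(H+1)+v$ with $|v|\le(H+1)/2$. Then $\xi_ju\equiv\xi_jv-2k\delta\pmod{2\pi}$. By (2) and $\sum_jw_j=2$,
$$
\sum_j\gamma_j\varphi^-(\xi_ju)\le\sum_j2w_j\Big(1+\frac{2\delta}{\xi_j}\Big)\min\Big\{\frac{\delta^2}2,\delta\xi_j|v|\Big\}\le10\delta^2|v|. \tag{6}
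$$
This settles $v=0$.

**One positive term.** Suppose $v\ne0$. Let $j\in\{1,\dots,J\}$ be the largest index with $y:=r^{j-1}|v|/(H+1)\le1/2$. Then $y\ge1/(4r)$. This follows from maximality if $j<J$, and from (1) if $j=J$.

Since $\|\xi_ju-\xi_0u\|=2\pi y$, some $i\in\{0,j\}$ has $\|\xi_iu\|\ge\pi y\ge4\delta$. Also $\xi_0\le\xi_j\le4\pi y/|v|$, so (2) gives $\gamma_i\ge\delta|v|/(4\pi yJ)$. By (5),
$$
\gamma_i\varphi(\xi_iu)\ge\frac{\pi\delta|v|y}{80J}\ge\frac{\delta|v|}{110Jr}.
$$
This exceeds the bound (6), because $\delta\le1/(1200Jr)$. □

### C.2 Proof of Theorem 2

Take $q=\lceil\pi\max\{1200Jr,\beta\}\rceil$. From (2) and $2/H\le\xi_0\le2\pi/H$ we get
$$
c\min\{1,\beta/(Jr)\}\le\beta\delta\le1,\qquad\eta D_j\le2,\qquad\eta D_0\ge\beta\delta/(2\pi). \tag{7}
$$

Write $(\omega_1,\omega_2)=\varrho(\cos\vartheta,\sin\vartheta)$ and put $U=1-(1-\varrho^2)^{d/2}$. Under $\pi_1$, the variables $U\in[0,1]$ and $\vartheta$ are independent and uniform. We write $\mathbb E_1$ for expectation under $\pi_1$. A *tent* on an interval is a function that rises linearly from zero at the endpoints to its height at the midpoint, and vanishes outside.

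**Step 1: the waves.** Put
$$
\sigma=(1-6U)_+,\qquad\zeta=\min\{1,(6U-1)_+\}.
$$
Thus $\sigma\zeta=0$, and $\zeta=1$ on $\{U\ge1/3\}$. Let $\chi_0$ be the tent of height $1/20$ on $[1/3,1/2]$. Let $\chi_1,\dots,\chi_J$ be tents of the same height on $J$ equal subintervals of $[1/2,2/3]$. Then $\mathbb E_1\chi_j(U)^2=w_j\mathbb E_1\chi_0(U)^2$. Define
$$
f_t=\sum_j\chi_j(U)\cos(\vartheta-\xi_jt),\qquad
F_t=\sum_{u=1}^Hf_{t-u}=-\sum_jD_j\chi_j(U)\cos(\vartheta-\xi_jt-\delta),
$$
where the last equality is (2). We have $|f_t|\le\zeta/20$ and $|\eta F_t|\le1/10$. Put
$$
\Gamma=\frac{\eta\cos\delta}{6}\sum_jD_j\,\mathbb E_1\chi_j(U)^2 .
$$
By (7), $\Gamma\ge c\beta\delta$. It suffices to obtain error $\Gamma/8$.

**Step 2: the clock.** Let $A$ be the least integer above $4\beta/\Gamma$. Let $p$ be the least multiple of $q(H+1)$ with $p\ge A(A+1)H$, and put $\nu=\min\{1/p,\Gamma/8\}$. Congruences below are modulo $p$.

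For $i\in\mathbb Z/p\mathbb Z$, let $\psi_i$ be $\nu$ times the product of two tents of height one: one in $U$ on $[2/3,1]$, and one in $\vartheta$ on $[2\pi i/p,2\pi(i+1)/p]$. The numbers
$$
y_+=\mathbb E_1\big[\psi_i(e^{\eta\psi_i}-1)\big],\qquad y_-=\mathbb E_1\big[\psi_i(1-e^{-\eta\psi_i})\big]
$$
do not depend on $i$. They satisfy $0<y_-<y_+<1$, and $y_+-y_-\ge\eta^2\mathbb E_1\psi_i^3$.

**Step 3: the price of amplitude.** For $t\ge2$ put $t^-=\max\{0,t-H-1\}$, so that $2\le t-t^-<p$. For $s\in[0,1]$ and $a\ge0$, define
$$
E_t^{s,a}=\exp\big(-\eta sF_t+\eta(\psi_{t-1}-\psi_{t^-})-\beta a(1-\zeta)\big).
$$
The three terms in the exponent live on disjoint ranges of $U$. Hence $E_t^{s,a}\le e^{1/10}$ everywhere, and $E_t^{s,a}\ge e^{-1/10}$ on $\{U\ge1/3\}$.

By rotation invariance on each range, $Z(s,a)=\mathbb E_1[\zeta E_t^{s,a}]$ does not depend on $t$. It is smooth and satisfies
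$$
1/2\le Z\le2,\qquad\partial_sZ\le Z/10,\qquad\partial_aZ\le0 .
$$
Let
$$
I(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos\vartheta}\cos\vartheta\,d\vartheta=\sum_{k\ge0}\frac{(x/2)^{2k+1}}{k!\,(k+1)!}.
$$
Integration in $\vartheta$ gives
$$
\mathbb E_1[E_t^{s,a}f_{t+u}]=\sum_j\gamma_j(s)\cos(\xi_ju-\delta),\qquad\gamma_j(s)=\mathbb E_1\big[\chi_jI(s\eta D_j\chi_j)\big].
$$
Since $x/2\le I(x)\le x$ on $[0,1]$, the $\gamma_j(s)$ satisfy the hypothesis of Lemma 4 up to the common factor $\frac12s\eta\,\mathbb E_1\chi_0^2$. Therefore, for all $i$,
$$
\mathbb E_1[E_t^{s,a}f_i]\le\mathbb E_1[E_t^{s,a}f_t]=\cos\delta\sum_j\gamma_j(s)=:Y(s). \tag{8}
$$
The function $Y$ is a power series with non-negative coefficients, with $Y(0)=0$ and $Y'(0)=3\Gamma$. So $0\le Y\le Y'$ and $Y'\ge3\Gamma$ on $[0,1]$. Also $Y\le Z/20$.

Define the price $G$ on $[0,1]$ by the differential equation
$$
G'(s)=\frac{Y(s)}{Z(s,G(s))},\qquad G(0)=0 .
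$$
Then $0\le G'\le1/20$ and
$$
G''=\frac{Y'}Z-\frac{Y(\partial_sZ+G'\partial_aZ)}{Z^2}\ge\frac{Y'-Y/10}{Z}\ge\Gamma. \tag{9}
$$

**Step 4: the amplitudes.** Choose an integer $N>AH$ with $\beta(A+1)H/N<y_+-y_-$, and put $t_0=N+1-AH$. Define
$$
s_t=\begin{cases}0&t\le1,\\ (t-1)/N&1\le t\le t_0,\\ 1&t>t_0,\end{cases}\qquad\quad\tau_t=s_t-s_{t-H}.
$$
Then $\tau_t\le(A+1)H/N$, so $\beta\tau_t<y_+-y_-$. We claim that for $i,t\ge1$,
$$
i\equiv t\ \text{ and }\ s_i\ne s_t\quad\Longrightarrow\quad|s_i-s_t|\ge A\tau_t. \tag{10}
$$
There are three cases.

- If $t\le t_0$, then $\tau_t\le H/N$ and $|s_i-s_t|\ge\min\{p,AH\}/N=AH/N$.
- If $t_0<t\le t_0+H$, then $i\le t_0+H-p$. Hence $1-s_i\ge p/N\ge A\tau_t$.
- If $t>t_0+H$, then $\tau_t=0$.

**Step 5: the instance.** For $t\ge1$ put
$$
k_t=s_tf_t-G(s_t)\zeta,\qquad g_t=k_t+\psi_{t-1}-\psi_t .
$$
The sequence $g_t$ has period $p$ after $t_0$. Let $\mathcal Z$ consist of a point $z_0$ and one point $z_t$ for each distinct function $g_t$. All pairwise distances equal $\epsilon$, and the data distribution is the point mass at $z_0$.

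Choose $b_0\in[1/5,1/4]$ different from all the numbers $\epsilon B/(1+e^{k\alpha\epsilon})$, $k=0,1,2,\dots$. Define
$$
l(\cdot,z_0)=\tfrac14-G(1)\sigma,\qquad l(\cdot,z_t)=l(\cdot,z_0)+b_0+g_t .
$$
These losses lie in $[0,1]$. They are $CJ$-Lipschitz in $(U,\vartheta)$, and they do not depend on $\vartheta$ where $U\le1/3$. We have $\|\nabla U\|=d\varrho(1-\varrho^2)^{d/2-1}\le C\sqrt d$. Since $U\le d\varrho^2/2$, we also have $\|\nabla\vartheta\|=1/\varrho\le C\sqrt d$ where $U\ge1/3$. Thus $K\le CJ\sqrt d$.

The objective of the $Q$-player is linear in $Q$. Moving mass from $z_0$ to $z_i$ gains, per unit of mass,
$$
b_0-\lambda\epsilon+\langle\pi,g_i\rangle. \tag{11}
$$
Every $g_i$ vanishes outside $\{\zeta>0\}$, and $l(\cdot,z_0)$ is constant on that set.

**Step 6: the run.** As long as only $z_0$ has been played, the current model has constant density on $\{\zeta>0\}$. Then $\langle\pi,g_i\rangle$ is a positive multiple of $-G(s_i)$, which is zero for $i=1$ and negative otherwise.

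So the $Q$-player stays at $z_0$ while $\lambda\epsilon>b_0$, and meanwhile $\lambda$ decreases towards zero. Equality never occurs, by the choice of $b_0$. In the first round with $\lambda\epsilon<b_0$, the unique best response is $z_1$. Renumber the rounds so that this is round 1. While attacks continue, $W_t=\epsilon$ and $\lambda$ does not change.

We show by induction that $z_t$ is the unique best response in round $t$. Let $t\ge2$ and suppose that $z_1,\dots,z_{t-1}$ have been played. The clock terms telescope. On $\{\zeta>0\}$, the density of $\pi_t$ is therefore proportional to
$$
E_t=\exp\Big(-\eta\sum_{i=t-H}^{t-1}\big[s_if_i+G(s_i)(1-\zeta)\big]+\eta(\psi_{t-1}-\psi_{t^-})\Big).
$$
Put $\tilde E_t=E_t^{s_t,G(s_t)}$. Then $|\log E_t-\log\tilde E_t|\le\beta\tau_t/10\le1/10$, and hence
$$
|E_t-\tilde E_t|\le\beta\tau_t. \tag{12}
$$
Write $Z=Z(s_t,G(s_t))$. By (8) and the definition of $G$,
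$$
\mathbb E_1[\tilde E_tk_i]\le Z\big(s_iG'(s_t)-G(s_i)\big),
$$
with equality for $i=t$. Together with (9), this gives
$$
\mathbb E_1[\tilde E_t(k_t-k_i)]\ge\tfrac\Gamma4(s_t-s_i)^2,\qquad\mathbb E_1[\tilde E_tk_t]\ge0. \tag{13}
$$

For the clock, $\mathbb E_1[(E_t-1)\psi_j]$ equals $y_+$ if $j\equiv t-1$, equals $-y_-$ if $j\equiv t^-$, and is zero otherwise. So $\mathbb E_1[E_t(\psi_{i-1}-\psi_i)]$ equals $y_+$ if $i\equiv t$, and is at most $y_-$ otherwise.

We now compare $z_t$ with each alternative, using (12) and (13).

- Let $i\not\equiv t$. Since $|k_t-k_i|\le1$,
$$\mathbb E_1[E_t(g_t-g_i)]\ge y_+-y_--\beta\tau_t>0.$$
- Let $i\equiv t$ and $g_i\ne g_t$. Then $s_i\ne s_t$ and $|k_t-k_i|\le|s_t-s_i|$. By (10) and $A>4\beta/\Gamma$,
$$\mathbb E_1[E_t(g_t-g_i)]\ge|s_t-s_i|\Big(\tfrac\Gamma4|s_t-s_i|-\beta\tau_t\Big)>0.$$
- Finally, $\mathbb E_1[E_tg_t]\ge y_+-\beta\tau_t>0$. By (11), $z_t$ is strictly better than $z_0$.

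This completes the induction.

**Step 7: the error.** For $t>t_0+H$ the play is periodic. The density of $\pi_t$ on all of $\Omega$ is then proportional to
$$
\exp\big(-\eta F_t+\eta(\psi_{t-1}-\psi_{t^-})-\beta G(1)(1-\zeta-\sigma)\big).
$$
This is at most $e^{1/10}$ everywhere and at least $e^{-1/10}$ on $\{U\ge1/3\}$. Thus $\pi_t(U\ge1/3)\ge\frac23e^{-1/5}>\frac12$, and so $\langle\pi_t,\sigma\rangle\le\frac12$.

The point mass at $z_1$ is feasible. Against it, $\pi_t$ has risk at least $\frac14+b_0-G(1)/2-\nu$. The deterministic model $\omega=0$ has robust risk $\frac14+b_0-G(1)$. Since $G(1)\ge\Gamma/2$ by (9),
$$
\mathcal E(\pi_t)\ge G(1)/2-\nu\ge\Gamma/8 .
$$
The same attack $z_1$ works for every late $t$, so the bound also holds for $\bar\pi_T$ in the limit. □

For Remark 2, note that $A=O(1/\delta)$, $p=O(H/\delta^2)$ and $y_+-y_-\ge c\eta^2\nu^3/p$. So $N$ can be taken polynomial in $H$, $r$ and $1/\eta$.

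## D Proofs in Section 3.4

### D.1 Proof of Theorem 3

(a) The upper bound is Theorem 1 together with $\mathcal E\le1$. For the lower bound, take the worse of two instances: the one in Lemma 2(b), and the one in Theorem 2 with $r=2$, where $J\le\log_2(H+1)$.

(b) For the upper bound, take $\beta=C_2d\log(K/\mu)/\mu$, with $C_2$ large enough that $3b(\beta)\le\mu/2$. If $\log H$ is a sufficiently large multiple of $\beta/\mu$, then $\eta=\beta/H\le1$. Theorem 1, with $B=1/\epsilon$ and small $\alpha$ and $\mu_1$, gives error at most $\mu$.

For the lower bound, suppose that some parameters guarantee error $\mu$ on all spaces of diameter $\epsilon$. Lemma 2(b) forces $b(\beta)\le16\mu$. This gives $H\ge\beta\ge d/(16\mu)\ge3$, and then
$$
\beta\ge\frac d{16\mu}\log\Big(e+\frac K{16\mu}\Big)\ge\frac{c\,d\log(K/\mu)}\mu .
$$
If $K\ge C\sqrt d\log H$, Theorem 2 with $r=2$ forces $\log H\ge c\beta/\mu$, as required. Otherwise, $K\ge(d/\mu)^3$ gives
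$$
\log H\ge\frac{K}{C\sqrt d}\ge\frac{c\,K^{2/3}\log K}{\sqrt d}\ge\frac{c\,d\log(K/\mu)}{\mu^2}.\qquad\square
$$

### D.2 Proof of Proposition 1

Write $L_{t+1}=L_t+\ell_t-\tilde\ell_t$, where $\tilde\ell_t$ is the evicted function. Given the past and $Q_t$, its mean is $L_t/H$. The potential $\Phi(L)=-\eta^{-1}\log\int e^{-\eta L}d\pi_1$ stays in $[0,H]$. Since $|\ell_t-\tilde\ell_t|\le1$, Hoeffding's lemma gives
$$
\Phi(L_{t+1})-\Phi(L_t)\ge\langle\pi_t,\ell_t-\tilde\ell_t\rangle-\eta/2 .
$$
Sum over $t$, take expectations and apply Lemma 2(a). For every fixed $\pi$,
$$
\sum_t\mathbb E\langle\pi_t,\ell_t\rangle\le H+T\Big(\frac\eta2+3b(\beta)\Big)+\frac1H\sum_t\mathbb E\langle\pi,L_t\rangle .
$$
The last term is at most $\sum_t\mathbb E\langle\pi,\ell_t\rangle$, because $0\le\mathbb EL_{T+1}=\sum_t\mathbb E(\ell_t-L_t/H)$. Now apply Lemma 1. □

## E Proofs in Section 4

### E.1 Proof of Theorem 4

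**Upper bound.** Rescale and translate so that $L=D=1$ and $0\in\mathcal K$. Put $g_t=\nabla f(x_t)$ and extend the sequences periodically as in Appendix B.2. By the choice of $v_t$,
$$
\phi(u):=\operatorname{av}\langle g_t,v_{t-u}-v_t\rangle\ge0\qquad\text{for all }u .
$$
We apply Lemma 3 to the sequences $g_t$ and $-v_t$. For these, $S(u)=\phi(u)+\phi(-u)\ge0$. A convex function with 1-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)
$$
\tfrac12\|g_t-g_{t-u}\|^2\le f(x_{t-u})-f(x_t)+\langle g_t,x_t-x_{t-u}\rangle .
$$
Averaging over $t$ gives, for $u\le H$,
$$
V(u)^2\le\frac2H\sum_{s=1}^u\big(\phi(s)-\phi(H+s)\big)+o(1)\le\frac2H\sum_{s=1}^uS(s)+o(1).
$$
So for large $T$, Lemma 3 applies with $\kappa=2/H$. It gives
$$
\phi(u)=\operatorname{av}\langle g_{t+u}-g_t,v_t\rangle\le V(u)\le C/\log H .
$$
Finally, $f(x_t)-\min_{\mathcal K}f\le\langle g_t,x_t-v_t\rangle$, and the average of the right side is $\frac1H\sum_{u=1}^H\phi(u)+o(1)$.

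**Lower bound.** Use the frequencies of Section 3.3 with $r=2$ and $q=\lceil2400\pi J\rceil$. In $\mathbb R\times\mathbb C^{J+1}$, viewed as a real Euclidean space, put
$$
v_t=\Big(1,\big(\sqrt{w_j}\,e^{i\xi_jt}\big)_j\Big),\qquad a=\frac{\cos\delta}H\sum_jw_jD_j,\qquad v^*=(1-a,0).
$$
By (2), $c/\log H\le a\le1$. Let $\mathcal K$ be the convex hull of $v^*$ and the finitely many points $v_t$. Its diameter is at most $2\sqrt3$.

Let $x_t$ be the average of $v_{t-H},\dots,v_{t-1}$. By (2) and Lemma 4,
$$
\langle x_t,v_{t+u}\rangle=1-\frac1H\sum_jw_jD_j\cos(\xi_ju-\delta)\ge1-a=\langle x_t,v_t\rangle=\langle x_t,v^*\rangle .
$$
So $(v_t)$ is a valid run for $f=\frac12\|\cdot\|^2$. For every $t$,
$$
f(x_t)-f(v^*)\ge\tfrac12-\tfrac12(1-a)^2\ge a/2.\qquad\square
$$
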